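\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
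\newcommand{\nn}[1]{\left\|#1\right\|_{(n)}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Finite-size phase transition of \emph{first-order} phase retrieval algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We determine the finite-size law of the algorithmic phase transition in noiseless real phase retrieval with Gaussian measurements. The algorithms considered access the $m\times n$ measurement matrix through $T$ adaptive pairs of matrix-vector products and are otherwise unrestricted. They include gradient, barrier and message passing methods. For $T$ between a constant multiple of $n^{1/4}$ and $\sqrt n/\log^3 n$, the fewest measurements with which such an algorithm can recover a uniformly random signal with a given probability $p\in(0,1)$ is
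\[
m=\alpha_* n+\lambda\,\frac{n}{T^2}+\sigma\,\Phi^{-1}(p)\sqrt n+o(\sqrt n).
\]
Here $\Phi$ is the normal distribution function, and $\alpha_*\approx1.128$, $\lambda\approx 470$ and $\sigma\approx1.06$ are given by explicit Gaussian integrals. The converse rests on an exact representation of an arbitrary run. It shows that finite-dimensional fluctuations act at the bottleneck through one asymptotically Gaussian variable, whose limit law does not depend on the algorithm. A polynomial-time nonlinear Lanczos iteration, which estimates this variable as it runs, attains the bound.

\vspace{.2in}\noindent{\bf Index Terms: Phase retrieval; Descending algorithms; Finite-size scaling; Message passing; Query complexity}.

\section{Introduction}

Let $\bar\x\in\mR^n$ be a unit vector and let $A\in\mR^{m\times n}$ have iid standard normal entries. Real \emph{phase retrieval} (PR) asks for $\pm\bar\x$, given $A$ and the magnitudes
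\begin{equation}\label{eq:model}
\y=|A\bar\x|.
\end{equation}
Large instances are usually solved by iterations that multiply by $A$ and $A^T$. One wants to know how many measurements and how many iterations these need.

Stojnic \cite{Sto25} studies the first question for \emph{descending} algorithms. He bounds the optimal amplitude objective at a fixed norm and overlap, calls the resulting surface the parametric manifold, and predicts a transition when the surface has only one funnel left. This gives the estimates $m/n\approx1.7932$ and, after lifting, $m/n\approx1.4$. He also points to a difficulty that the limit $n\to\infty$ cannot resolve. Near the transition the surface is almost flat, so the random \emph{jitter} of a finite instance can decide the outcome. His advice is to oversample slightly, but the amount is left open.

We answer this question for the best algorithm in the class of first-order methods. We find the size and the law of the relevant fluctuation, and the exact tradeoff between measurements, iterations and reliability.

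\subsection{Related prior work}

\noindent$\star$ \underline{\emph{Non-convex methods and thresholds}:} Wirtinger flow \cite{CLS15} and truncated amplitude flow \cite{WGE18} succeed with $O(n\log n)$ and $O(n)$ measurements, respectively. The constant $\alpha_*\approx1.128$ is the threshold of Bayes-optimal approximate message passing (AMP) \cite{BKMMZ19}; see \cite{MV21} for spectrally initialized AMP. Lattice reduction succeeds with $m=n+1$ \cite{AHSS17,SZB21}. It reads the whole matrix at very high precision and lies outside our class.

\noindent$\star$ \underline{\emph{Growing numbers of iterations}:} Non-asymptotic analyses of AMP appear in \cite{RV18,LW22}. Closest to our achievability result is the work of Chen, Shen and Xu \cite{CSX26}. They analyze randomly initialized AMP for (\ref{eq:model}) at every fixed ratio above $1/2$ \emph{other than} $\alpha_*$. We work within $O(n^{-1/2})$ of the excluded ratio, where the iteration is only marginally stable.

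\noindent$\star$ \underline{\emph{Lower bounds}:} Celentano, Montanari and Wu \cite{CMW20} and Montanari and Wu \cite{MW24} prove that Bayes AMP is optimal among Lipschitz first-order methods run for a fixed number of iterations. For spiked matrices, Simchowitz, El Alaoui and Recht \cite{SER18} bound arbitrary adaptive matrix-vector algorithms by a change of measure, and \cite{FJSW26} treats polynomials of degree $o(n)$. These results do not describe a critical window.

\noindent$\star$ \underline{\emph{Finite-size scaling}:} Gaussian scaling laws are known for the peeling algorithm on sparse random graphs \cite{AMRU09,DM08}, and they are the model for our statement. We are not aware of an earlier law of this kind for a dense inference problem, or of one with a matching converse for all adaptive first-order algorithms.

\noindent$\star$ \underline{\emph{Tools}:} Sequential Gaussian conditioning comes from \cite{Bol14,BM11}, and exact finite-dimensional versions appear in \cite{Lu21,CSX26}. Orthogonalized AMP iterates are used in \cite{MW24}. The passage time of a scalar recursion through a quadratic bottleneck is classical \cite{PM80}.

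\subsection{Our contributions}

All results concern the noiseless real Gaussian model (\ref{eq:model}), a uniformly random signal, and algorithms using at most $\sqrt n/\log^3n$ products with each of $A$ and $A^T$.
\begin{itemize}
\item We find the limit of the optimal success probability when $m=\alpha_*n+t\sqrt n$ and $T=sn^{1/4}$ (Theorem \ref{thm:main}). This gives the sample complexity up to $o(\sqrt n)$ (Corollary \ref{cor:main}).
\item We prove a state evolution inequality for every such algorithm, with error $o(n^{-1/2})$ and an explicit fluctuation term (Lemma \ref{lem:se}).
\item We show that the fluctuation at the bottleneck is asymptotically Gaussian. The terms of its variance that depend on the algorithm cancel (Lemma \ref{lem:clt}).
\item We construct a polynomial-time algorithm that attains the bound (Section \ref{sec:alg}). Its analysis shows that errors in its parameters are largely absorbed by directions it has already queried (Lemma \ref{lem:absorb}).
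\end{itemize}
The converse covers the gradient, barrier and hybrid procedures of \cite{Sto25} when they, including their initialization, are run within the stated budget. The optimal algorithm is of message passing type. We do not claim that descent on the particular objectives of \cite{Sto25} attains the bound.

\section{\emph{Real} phase retrieval in the critical window}

From now on $\bar\x$ is uniform on the unit sphere and independent of $A$. A \emph{$T$-round algorithm} receives $\y$ and an independent random seed. It may request at most $T$ products $A^T\bu$ and at most $T$ products $A\bv$, in any order, and then outputs $\hat\x$. Its requests and its output are arbitrary Borel functions of what it has seen.

The constants come from a scalar model. Let $G$ be standard normal, $Y=|G|$, and $B$ an independent standard Brownian motion. Set
\begin{equation}\label{eq:scalar}
\omega(\tau)=\tau G+B(\tau),\qquad \eta(\omega)=Y\tanh(Y\omega),\qquad H(\tau,\omega)=(1+\tau)\eta(\omega)-\omega .
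\end{equation}
Given $Y$ and the path of $\omega$ up to time $\tau$, the mean of $G$ is $\eta(\omega(\tau))$. The mean of $G-B(\tau)$ is therefore $H(\tau,\omega(\tau))$. Define
\begin{equation}\label{eq:F}
F_\tau=(G-B(\tau))^2-(1+\tau)^2\big(G-\eta(\omega(\tau))\big)^2,\qquad f(\tau)=\mE F_\tau=\mE H(\tau,\omega(\tau))^2 .
\end{equation}
The map $\tau\mapsto\alpha f(\tau)$ is the usual state evolution of Bayes AMP at ratio $\alpha$.

\begin{lemma}\label{lem:scalar}
The function $f$ is smooth and strictly increasing. The ratio $\tau/f(\tau)$ has a unique maximizer $\tau_c\in(0,\infty)$. If $\alpha_*$ is its maximum, then $\alpha_*>1$, $\alpha_*f'(\tau_c)=1$ and $\kappa:=\alpha_*f''(\tau_c)/2>0$.
\end{lemma}
\begin{proof}
Let $U$ have density $\frac12\sech(\pi x/2)$. Its characteristic function is $\sech$, and $\mE U^2=1$. For a standard normal $N$ and $u>0$, a Gaussian shift and symmetrization give
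\[
\mE\sech^2(u+\sqrt uN)=e^{-u/2}\,\mE\sech(\sqrt uN)=\mE e^{-u(1+U^2)/2}.
\]
Taking $u=\tau G^2$, we obtain
\begin{equation}\label{eq:fU}
\mE[(G-\eta)^2\mid G]=G^2\,\mE_Ue^{-\tau G^2(1+U^2)/2},\qquad
f(\tau)=1+\tau-(1+\tau)^2\,\mE(1+\tau+\tau U^2)^{-3/2}.
\end{equation}
Put $w=(1+\tau)^{-1/2}$. The binomial series gives $w\,\mE(1+(1-w^2)U^2)^{-3/2}=\sum_{i\ge0}k_iw^{2i+1}$, where $k_i>0$ and $\sum_ik_i=1$. Thus $f=(1+\tau)(1-\sum_ik_iw^{2i+1})$ is strictly increasing, and
\[
\frac{f(\tau)}{\tau}=\Lambda(w):=\frac1{1+w}+\sum_{j\ge0}\Big(\sum_{i>j}k_i\Big)w^{2j+1}.
\]
We have $\Lambda''>0$, $\Lambda(0)=1$ and $\Lambda'(0)=-k_0<0$. Also $\Lambda(1^-)=f'(0)=2$. So $\Lambda$ has a unique minimum, which is interior, nondegenerate and smaller than $1$. The remaining claims follow.
\end{proof}

Set
\begin{equation}\label{eq:const}
q_c=\frac{\tau_c}{1+\tau_c},\qquad v=\alpha_*\Var(F_{\tau_c})-2\tau_c^2,\qquad
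\sigma=\frac{\alpha_*\sqrt v}{\tau_c},\qquad \lambda=\frac{2\pi^2}{\tau_cf''(\tau_c)} .
\end{equation}
Lemma \ref{lem:clt} shows that $v>0$. Numerical quadrature gives $\alpha_*\approx1.128$, $\tau_c\approx5.5$, $q_c\approx0.85$, $\sigma\approx1.06$ and $\lambda\approx4.7\cdot10^2$. No proof uses these decimal values.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with
\[
\frac{m-\alpha_*n}{\sqrt n}\to t\in\mR,\qquad \frac{T}{n^{1/4}}\to s\in(0,\infty],\qquad T\le\frac{\sqrt n}{\log^3n},
\]
and put $p(t,s)=\Phi\big((t-\lambda s^{-2})/\sigma\big)$.

\noindent\textbf{(i)} For every $\varepsilon>0$ and every sequence of $T$-round algorithms with unit norm output,
\[
\limsup_{n\to\infty}\ \mP\big(\langle\hat\x,\bar\x\rangle^2\ge q_c+\varepsilon\big)\le p(t,s).
\]
\noindent\textbf{(ii)} The algorithm of Section \ref{sec:alg}, stopped after at most $T$ rounds, uses polynomially many arithmetic operations and satisfies
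\[
\lim_{n\to\infty}\mP\Big(\min_\pm\|\hat\x\pm\bar\x\|\le e^{-\log^2n}\Big)=p(t,s).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $p\in(0,1)$ and $c>0$, and let $cn^{1/4}\le T\le\sqrt n/\log^3n$. The least $m$ for which some $T$-round algorithm finds $\pm\bar\x$ to accuracy $1/n$ with probability at least $p$ is
\[
\alpha_*n+\lambda n/T^2+\sigma\Phi^{-1}(p)\sqrt n+o(\sqrt n).
\]
\end{corollary}
\begin{proof}
An algorithm can ignore measurements, so the optimal success probability is monotone in $m$. Apply Theorem \ref{thm:main} along subsequences on which $T/n^{1/4}$ converges in $(0,\infty]$.
\end{proof}

\noindent\emph{Conventions.} We write $\alpha_n=m/n$ and $K=\lfloor3\sqrt n/\log^3n\rfloor$, and fix a constant $\tau^+>\tau_c+2$. Constants $c,C$ may depend on $\tau^+$ and $t$, and $\tO$ also hides a fixed power of $\log n$. ``W.h.p.'' means with probability tending to one. The functions in (\ref{eq:scalar}) act on vectors coordinatewise, with $Y=y_i$ in coordinate $i$.

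\section{Analysis of an arbitrary algorithm}\label{sec:any}

The analysis has four parts. We represent a run exactly, show that the algorithm cannot predict the remaining signs, derive a finite-size state evolution, and identify its fluctuation.

\vspace{.1in}\noindent\underline{1) \textbf{\emph{Representing a run:}}}
We first put the algorithm in a normal form. After $j$ \emph{steps} it holds orthonormal vectors $\bv_1,\dots,\bv_j$ and their images under $A$. It also holds mutually orthogonal vectors $\bu_1,\dots,\bu_j$, each of norm $0$ or $1$. Step $j$ has one of two types.
\begin{itemize}
\item In a \emph{left step}, the algorithm chooses a unit $\bu_j$ orthogonal to the earlier $\bu_i$. It lets $\bv_j$ be the normalized component of $A^T\bu_j$ orthogonal to the earlier $\bv_i$, and computes $A\bv_j$.
\item In a \emph{right step}, it sets $\bu_j=0$, chooses a unit $\bv_j$ orthogonal to the earlier $\bv_i$, and computes $A\bv_j$.
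\end{itemize}
In both cases $A^T\bu_j=\sum_{i\le j}\langle A\bv_i,\bu_j\rangle\bv_i$. A $T$-round algorithm can be simulated with at most $T$ left steps and $T+1$ right steps, the last of which puts $\hat\x$ in the span of the $\bv_i$. We pad every run to $K$ steps with right steps. Let $P_j$ be the projection on $\spn(\bu_1,\dots,\bu_j)$, let $P_j^\perp=I-P_j$, and let $\x_j$ be the projection of $\bar\x$ on $\mathcal V_j=\spn(\bv_1,\dots,\bv_j)$.

\begin{lemma}\label{lem:rep}
Let $\g=A\bar\x$. On an enlarged probability space there are a seed and variables $R_j\sim\chi_{n-j}$, $\zeta_j\sim N(0,1)$, $\w_j\sim N(0,I_m)$, independent of each other and of $\g$, with the following properties. Starting from $\s_0=\g$ and $\tau_0=0$, define
\begin{gather}
b_j=\begin{cases}\langle\bu_j,\s_{j-1}\rangle&\text{in a left step},\\ \zeta_j\sqrt{1+\tau_{j-1}}&\text{in a right step},\end{cases}
\qquad \gamma_j=\frac{b_j}{R_j},\qquad \tau_j=\tau_{j-1}+\gamma_j^2,\qquad \s_j=\s_{j-1}-\gamma_j\w_j,\label{eq:chain}\\
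c_j=\sqrt{\frac{1+\tau_{j-1}}{1+\tau_j}},\qquad a_j=\frac{\gamma_j}{\sqrt{(1+\tau_{j-1})(1+\tau_j)}},\qquad
\chi_j=\frac{R_j}{c_j},\qquad \bo_j=c_j\w_j+a_j\s_{j-1}.\label{eq:obs}
\end{gather}
Then
\begin{equation}\label{eq:rep}
\langle\bar\x,\bv_j\rangle=a_j,\qquad \|\x_j\|^2=\frac{\tau_j}{1+\tau_j},\qquad
A\bv_j=\chi_j\bu_j+P_j^\perp\bo_j,\qquad A(\bar\x-\x_j)=\frac{P_j^\perp\s_j}{1+\tau_j}.
\end{equation}
The type of step $k+1$ and the vectors $\bu_1,\dots,\bu_{k+1}$ are functions of $\y$, the seed and $(\chi_j,\bo_j)_{j\le k}$.
\end{lemma}
\begin{proof}
Let $\bth_j$ be the unit vector along $\bar\x-\x_j$. Together with (\ref{eq:rep}), we prove the following by induction. Given $\g$, the run up to step $j$ and the variables introduced so far, $\bth_j$ is uniform on the unit sphere of $\mathcal V_j^\perp$. Given $\bth_j$ as well, the restriction of $A$ to $(\mathcal V_j+\mR\bth_j)^\perp$ is $P_j^\perp$ times a standard Gaussian map. This holds for $j=0$.

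In a left step, the component of $A^T\bu_j$ along $\bth_{j-1}$ is $b_j/\sqrt{1+\tau_{j-1}}$. Its component in the $(n-j)$-dimensional space $(\mathcal V_{j-1}+\mR\bth_{j-1})^\perp$ is standard Gaussian, and we write it as $R_j\bxi$ with $\|\bxi\|=1$. Then
\begin{equation}\label{eq:rot}
\bv_j=\sin\varphi_j\,\bth_{j-1}+\cos\varphi_j\,\bxi,\qquad
\bth_j=\cos\varphi_j\,\bth_{j-1}-\sin\varphi_j\,\bxi,\qquad
\tan\varphi_j=\frac{\gamma_j}{\sqrt{1+\tau_{j-1}}},
\end{equation}
where $|\varphi_j|<\pi/2$. The pair $(\bth_{j-1},\bxi)$ is a uniform orthonormal pair independent of $R_j$, and hence so is $(\bv_j,\bth_j)$. In particular, $\bv_j$ can be generated from the earlier $\bv_i$ and independent randomness, which we add to the seed.

In a right step, the first equation of (\ref{eq:rot}) defines $\varphi_j$ and $\bxi$. Since $\bth_{j-1}$ is uniform, $\tan\varphi_j$ can be realized as $\zeta_j/R_j$, and $\bth_j$ is uniform given $\varphi_j$. So (\ref{eq:rot}) holds here too.

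In either case, Gaussian conditioning gives $A\bxi=R_j\bu_j+P_j^\perp\w_j$ with a fresh $\w_j$, whose component $P_j\w_j$ we sample independently. On the complement of $\mathcal V_{j-1}$, $\bth_{j-1}$ and $\bxi$, the matrix is $P_j^\perp$ times a fresh Gaussian map. Finally, $\cos\varphi_j=c_j$ and $A\bth_{j-1}=P_{j-1}^\perp\s_{j-1}/\sqrt{1+\tau_{j-1}}$. Substituting these in (\ref{eq:rot}) gives (\ref{eq:rep}). The last claim holds because the $\bv_j$ and $A\bv_j$ determine all answers received.
\end{proof}

Each $\gamma_j$ is determined before $\w_j$. We can therefore join the points $\sum_{i\le j}\gamma_i\w_i$, placed at the times $\tau_j$, by independent Brownian bridges, and continue independently after $\tau_K$. The result is a standard $m$-dimensional Brownian motion $\B$, independent of $\g$. Thus $\s_k=\g-\B(\tau_k)$, and we put
\[
\bom_k=\tau_k\g+\B(\tau_k)=(1+\tau_k)\g-\s_k,\qquad \h_k=H(\tau_k,\bom_k).
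\]
Every algorithm thus moves along $m$ independent copies of the scalar model, and its progress is the time $\tau_k$ it has reached.

Standard tail bounds show that w.h.p., for all $j\le K$,
\begin{equation}\label{eq:good}
\begin{gathered}
\|A\|+\sup_{r\le\tau^+}\|\g-\B(r)\|\le C\sqrt n,\qquad \|\g\|_\infty+\|\w_j\|_\infty+|\zeta_j|\le C\sqrt{\log n},\\
|R_j^2-n|\le C\sqrt{n\log n},\qquad \|P_j\w_j\|^2\le C(j+\log n).
\end{gathered}
\end{equation}
On this event $|\gamma_{k+1}|\le C$ whenever $\tau_k\le\tau^+$.

\vspace{.1in}\noindent\underline{2) \textbf{\emph{Bounding what the algorithm can predict:}}}
The coefficients $\gamma_j$ depend on the hidden signs of $\g$, so these signs are not independent given the observations. We show that ignoring the dependence costs only a factor $n^{O(k)}$ in probability. For later use, define
\[
\psi_r(G,\omega)=2(1+\tau_c)^2\,\mE_N\Big[\big((G-\eta)\eta'\big)\big(\omega+dG+\sqrt dN\big)\Big],\qquad d=(\tau_c-r)_+,
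\]
with $N$ standard normal. We have $|\psi_r|\le CY^3$, and $\mE[\psi_r(G,\omega(r))\mid Y,\omega(r)]=0$ by the tower property.

\begin{lemma}\label{lem:blind}
Let $E_k=C(k+1)\log^2n$ with $C$ large. W.h.p., for every $k<K$ with $\tau_k\le\tau^+$,
\begin{gather}
\|P_{k+1}(\s_k-\h_k)\|^2\le E_k,\qquad \|P_{k+1}\psi_{\tau_k}(\g,\bom_k)\|^2=\tO(k+1),\label{eq:blind1}\\
-E_k\le\|P_{k+1}^\perp\s_k\|^2-\|\s_k-\h_k\|^2\le2\|P_{k+1}^\perp\h_k\|^2+E_k.\label{eq:blind2}
\end{gather}
\end{lemma}
\begin{proof}
Fix $k$. Let $\mathcal T$ consist of $\g$, the seed and $(\zeta_j,\chi_j,\bo_j)_{j\le k}$. Since $\sin\varphi_j=b_j/(\chi_j\sqrt{1+\tau_{j-1}})$, the angles $\varphi=(\varphi_j)_{j\le k}$ are recursively functions of $\mathcal T$.

\emph{A reference law.} For deterministic $\vartheta\in(-\pi/2,\pi/2)^k$, let $\mathbb Q_\vartheta$ be the law of $\mathcal T$ when $\gamma_j$ is replaced by $\sqrt{1+\tau_{j-1}}\tan\vartheta_j$ in (\ref{eq:chain}) and (\ref{eq:obs}). Put $V=\prod_j\cos^2\vartheta_j=1/(1+\tau_k)$. The pair $(\bo_j,\s_j/\sqrt{1+\tau_j})$ is then a fixed rotation of $(\w_j,\s_{j-1}/\sqrt{1+\tau_{j-1}})$. So under $\mathbb Q_\vartheta$ the vectors $\bo_1,\dots,\bo_k,\sqrt V\s_k$ are iid standard normal, and
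\[
\g=\sum_ja_j\bo_j+V\s_k,\qquad \bom_k=V^{-1}\sum_ja_j\bo_j .
\]
The $\chi_j$, the $\zeta_j$ and the seed are independent of these vectors.

Condition on $\y$, the seed and $(\chi_j,\bo_j)_{j\le k}$. This fixes $P_{k+1}$ and $\h_k$. The coordinates $g_i\in\{\pm y_i\}$ are independent with means $\eta(\omega_{k,i})$. Hence $\s_k-\h_k=(1+\tau_k)(\g-\eta(\bom_k))$ has independent centered coordinates. They are $O(\sqrt{\log n})$ if $\|\y\|_\infty\le C\sqrt{\log n}$ and $\tau_k\le\tau^++1$, as we now assume.

Fix $C_1$. By Hoeffding's inequality and a net of the unit sphere, the projection of $\s_k-\h_k$ on $\spn(\bu_1,\dots,\bu_{k+1},\h_k)$ has squared norm at most $E_k/4$, except with probability $n^{-C_1(k+1)}$. The same argument bounds $P_{k+1}\psi$. Moreover,
\[
\|P_{k+1}^\perp\s_k\|^2-\|\s_k-\h_k\|^2=\|P_{k+1}^\perp\h_k\|^2+2\langle P_{k+1}^\perp\h_k,\s_k-\h_k\rangle-\|P_{k+1}(\s_k-\h_k)\|^2 .
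\]
So outside the exceptional event, (\ref{eq:blind1}) and (\ref{eq:blind2}) hold with $E_k/2$ in place of $E_k$.

\emph{The true law.} Given $\g$, the $\zeta_i$, the seed and the earlier observations, we have $\chi_j^2=R_j^2+b_j^2/(1+\tau_{j-1})$ with the second term fixed. If $\pi_j$ is the density of $R_j$, then $\chi_j$ has density $\pi_j(\chi_j\cos\varphi_j)/\cos\varphi_j$. Under $\mathbb Q_\vartheta$ it has density $\pi_j(\chi_j\cos\vartheta_j)\cos\vartheta_j$. The conditional densities of $\bo_j$ agree when $\vartheta=\varphi$. Therefore the true density of $\mathcal T$ is $1+\tau_k$ times the density of $\mathbb Q_\vartheta$, evaluated at $\vartheta=\varphi(\mathcal T)$.

Up to terms free of $\vartheta$, the logarithm of the latter density is
\[
\sum_{j\le k}\Big((n-j)\log\cos\vartheta_j-\tfrac12\chi_j^2\cos^2\vartheta_j\Big)-\frac m2\log V-\frac1{2V}\Big\|\g-\sum_ja_j\bo_j\Big\|^2,
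\]
where $a_j=\sin\vartheta_j\prod_{i<j}\cos\vartheta_i$. On (\ref{eq:good}) with $\tau_k\le\tau^+$, the quantities $\|\g\|,\|\bo_j\|,\chi_j$ are at most $n$, and $V$ is bounded below. Round $\varphi$ to the grid $n^{-20}\mathbb Z^k$ while keeping $\mathcal T$ fixed. This does not change $P_{k+1}$. It changes the log density, and each term of (\ref{eq:blind1}) and (\ref{eq:blind2}), by $o(1)$.

There are at most $n^{21k}$ grid points. The probability of a violation on (\ref{eq:good}) is thus at most $Cn^{21k}n^{-C_1(k+1)}$. Take $C_1=23$ and sum over $k$.
\end{proof}

\vspace{.1in}\noindent\underline{3) \textbf{\emph{Finite-size state evolution:}}}
Let $F_{\tau,i}$ be (\ref{eq:F}) for the pair $(g_i,B_i)$, and put $\p_j=P_j\s_{j-1}/\sqrt n$. The \emph{jitter} at step $k$ is $J_k=X(\tau_k)+M_k$, where
\[
X(\tau)=\frac1{\sqrt n}\sum_{i=1}^m\big(F_{\tau,i}-f(\tau)\big),\qquad
M_k=2\sum_{j\le k}\gamma_j\langle\p_j,\w_j\rangle-n^{-3/2}\sum_{j\le k+1}b_j^2\big(R_j^2-(n-j)\big).
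\]
We realize $M$ as a continuous local martingale by running each step in two halves. The first half generates $R_j$ as the norm, at time $1$, of an $(n-j)$-dimensional Brownian motion. The second half runs $\B$ from $\tau_{j-1}$ to $\tau_j$. The two halves add
\begin{equation}\label{eq:qv}
(2+o(1))\gamma_j^4\qquad\text{and}\qquad4\gamma_j^2\|\p_j\|^2
\end{equation}
to the quadratic variation of $M$, w.h.p.\ uniformly in $j$. For the first, note that $R_j^2-(n-j)$ accumulates quadratic variation $(2+o(1))n$.

\begin{lemma}\label{lem:se}
W.h.p., for every $k<K$ with $\tau_k\le\tau^+$,
\begin{equation}\label{eq:se}
\tau_{k+1}=\alpha_nf(\tau_k)+\frac{J_k}{\sqrt n}-\ell_k+O\Big(\frac{(k+1)\log^2n}{n}\Big),\qquad 0\le\ell_k\le\frac2n\|P_{k+1}^\perp\h_k\|^2 .
\end{equation}
Moreover $\|\p_{k+1}\|^2=\tau_{k+1}+o(1)$, and for $l\le k$,
\begin{equation}\label{eq:mod}
|J_k|\le\log n,\qquad |J_k-J_l|\le(\tau_{k+1}-\tau_l)^{2/5}\log n .
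\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:chain}),
\[
\|P_{j+1}\s_j\|^2=\|P_j\s_{j-1}\|^2-2\sqrt n\,\gamma_j\langle\p_j,\w_j\rangle+\gamma_j^2\|P_j\w_j\|^2+\langle\bu_{j+1},\s_j\rangle^2 .
\]
In a left step the last term is $b_{j+1}^2$. In a right step it vanishes, and $b_{j+1}^2=O(\log n)$. By (\ref{eq:good}),
\[
b_j^2=n\gamma_j^2+n^{-1}b_j^2\big(R_j^2-(n-j)\big)+O\big(\gamma_j^2(j+\log n)\big).
\]
Summing over the steps gives
\begin{equation}\label{eq:PS}
\|P_{k+1}\s_k\|^2=n\tau_{k+1}-\sqrt nM_k+O((k+1)\log n).
\end{equation}
On the other hand, $\|\s_k\|^2-\|\s_k-\h_k\|^2=mf(\tau_k)+\sqrt nX(\tau_k)$. By (\ref{eq:blind2}), the left side of (\ref{eq:PS}) equals this quantity minus $n\ell_k$, up to $O(E_k)$, for some $\ell_k$ in the stated range. This proves (\ref{eq:se}).

For each $p<\infty$, the $L^p$ norm of $F_\tau-F_{\tau'}$ is at most $C_p|\tau-\tau'|^{1/2}$ on $[0,\tau^+]$. By Rosenthal's inequality the same holds for $X$. Kolmogorov's criterion then shows that the $2/5$-H\"older norm of $X$ is bounded in probability. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY99}, $M$ is a Brownian motion evaluated at its quadratic variation. By (\ref{eq:good}) and (\ref{eq:qv}), this variation grows by at most $C(\tau_{k+1}-\tau_l)$ between $M_l$ and $M_k$. H\"older continuity of Brownian motion gives (\ref{eq:mod}) and $|M_k|\le\log n$. The claim about $\p_{k+1}$ now follows from (\ref{eq:PS}).
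\end{proof}

\vspace{.1in}\noindent\underline{4) \textbf{\emph{Identifying the jitter:}}}
Call $\mathcal Z=[\tau_c-n^{-1/10},\tau_c+n^{-1/10}]$ the \emph{bottleneck}. Let $k_*$ be the first $k$ with $\tau_k\ge\tau_c-n^{-1/10}$. Lemma \ref{lem:se} gives
\begin{equation}\label{eq:crude}
\tau_{k+1}\le\alpha_*f(\tau_k)+\tO(n^{-1/2}).
\end{equation}
Since $f$ is increasing and $\alpha_*f(\tau_c-d)=\tau_c-d+O(d^2)$, a run cannot jump over the bottleneck. Indeed, w.h.p., if $k_*<K$ then $\tau_{k_*+1}\le\tau_c-\frac12n^{-1/10}$.

\begin{lemma}\label{lem:clt}
The constant $v$ is positive. For every sequence of algorithms there are random variables $\Xi_n$, converging in law to $N(0,v)$, such that $\max\{|J_k-\Xi_n|:k<K,\ \tau_k\in\mathcal Z\}\to0$ in probability. An empty maximum is read as $0$.
\end{lemma}
\begin{proof}
For $r\le\tau_c$, let $\bar X(r)$ be the conditional expectation of $X(\tau_c)$ given $\g$ and the path of $\B$ up to time $r$. Differentiating (\ref{eq:F}) in $B(\tau_c)$ and applying It\^o's formula gives
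\[
\bar X(r)=\bar X(0)+\frac1{\sqrt n}\int_0^r\langle\mathbf D,d\B\rangle,\qquad
\mathbf D(r)=-2(\g-\B(r))+\psi_r(\g,r\g+\B(r)).
\]
The coordinates of $\mathbf D$ are iid martingales. By the central limit theorem, $\bar X(0)$ converges in law to $N(0,v_0)$, where $v_0=\alpha_*\Var(\mE[F_{\tau_c}\mid G])$. By (\ref{eq:fU}), $\mE[F_{\tau_c}\mid G]-G^2$ is bounded, so $v_0>0$.

By the law of large numbers, the quadratic variation of $\bar X$ at time $\tau_c$ tends to
\[
v_1=\alpha_*\int_0^{\tau_c}\mE D_1(r)^2\,dr=\alpha_*\Var(F_{\tau_c})-v_0.
\]
In the scalar model, the mean of $D_1(r)$ given $(Y,\omega(r))$ is $-2H(r,\omega(r))$. Hence $\alpha_*\mE D_1(r)^2\ge4\alpha_*f(r)\ge4r$. This gives $v_1\ge2\tau_c^2$, and so $v\ge v_0>0$.

By (\ref{eq:mod}) it is enough to study $J_{k_*}$ on the event $k_*<K$. There $\tau_{k_*}=\tau_c-O(n^{-1/10})$. Doob's inequality and the H\"older bound on $X$ give $X(\tau_{k_*})-\bar X(\tau_{k_*})=o_P(1)$. Therefore
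\[
J_{k_*}=\bar X(0)+\mathcal N+o_P(1),
\]
where $\mathcal N$ is the terminal value of the continuous local martingale $\bar X-\bar X(0)+M$. We stop it halfway through step $k_*+1$, or earlier if the run ends or $\B$ reaches time $\tau_c$.

We compute its quadratic variation on $\{k_*<K\}$. All sums below are over $j\le k_*$. The contribution of $\bar X$ is $v_1+o_P(1)$. By (\ref{eq:qv}) and Lemma \ref{lem:se}, that of $M$ is $4\sum\gamma_j^2\tau_j+2\sum\gamma_j^4+o_P(1)$. Their covariation is
\begin{equation}\label{eq:cov}
\frac2{\sqrt n}\sum_j\int_{\tau_{j-1}}^{\tau_j}\langle\p_j,\mathbf D(r)\rangle\,dr .
\end{equation}
Given the past at the middle of step $j$, the coordinates of $\mathbf D(r)-\mathbf D(\tau_{j-1})$ are independent and centered. Their variances are $\tO(1)$ when $\|\g\|_\infty\le C\sqrt{\log n}$. Since $\|\p_j\|\le C$, replacing $\mathbf D(r)$ by $\mathbf D(\tau_{j-1})$ changes (\ref{eq:cov}) by $o_P(1)$. By (\ref{eq:blind1}),
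\[
\langle\p_j,\mathbf D(\tau_{j-1})\rangle=-2\sqrt n\,\|\p_j\|^2+\tO(\sqrt K).
\]
So (\ref{eq:cov}) equals $-4\sum\gamma_j^2\tau_j+o_P(1)$. The total quadratic variation is
\[
v_1-2\sum_j\big(2\gamma_j^2\tau_j-\gamma_j^4\big)+o_P(1)
=v_1-2\sum_j\big(\tau_j^2-\tau_{j-1}^2\big)+o_P(1)=v_1-2\tau_c^2+o_P(1).
\]
The step lengths have cancelled.

Write $\mathcal N$ as a Brownian motion $B'$, independent of $\g$, evaluated at this quadratic variation. Then $\Xi_n=\bar X(0)+B'(v_1-2\tau_c^2)$ has the required properties.
\end{proof}

\subsection{Algorithmic implications}

Put
\[
\Delta(\tau)=\alpha_nf(\tau)-\tau,\qquad \Gamma_k=\Delta(\tau_k)+\frac{J_k}{\sqrt n},\qquad
\Theta=\frac{t\tau_c}{\alpha_*}+\Xi_n,\qquad z_k=n^{1/4}(\tau_k-\tau_c).
\]
Lemmas \ref{lem:scalar} and \ref{lem:clt} give, uniformly for $\tau_k\in\mathcal Z$,
\begin{equation}\label{eq:normal}
\Gamma_k=n^{-1/2}\big((\kappa+o(1))z_k^2+\Theta+o_P(1)\big).
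\end{equation}
By (\ref{eq:const}) we also have
\begin{equation}\label{eq:prob}
\mP\Big(\Theta\ge\frac{\pi^2}{\kappa s^2}\Big)\longrightarrow p(t,s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose that $\langle\hat\x,\bar\x\rangle^2\ge q_c+\varepsilon$. By (\ref{eq:rep}), the nondecreasing sequence $\tau_k$ then passes the bottleneck. Since $K\log^2n=o(\sqrt n)$, Lemma \ref{lem:se} gives
\[
0\le\tau_{k+1}-\tau_k\le\Gamma_k+o(n^{-1/2}).
\]
By (\ref{eq:normal}), $z_k$ crosses every fixed interval $[-Z,Z]$ in steps of size $O_P(n^{-1/4})$. Evaluating the inequality at a step with $z_k=o_P(1)$ gives $\Theta\ge-o_P(1)$. With (\ref{eq:prob}), this settles the case $s=\infty$.

Let $s<\infty$, fix $\epsilon>0$, and set $I(z)=\int_{-Z}^z(\kappa x^2+\Theta+\epsilon)^{-1}dx$. While $|z_k|\le Z$, each left step increases $I(z_k)$ by at most $n^{-1/4}$, w.h.p. The right steps together advance $z_k$ by $O(Kn^{-3/4}\log n)=o(1)$. There are at most $T$ left steps, so $I(Z)\le s+o_P(1)$. Now
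\[
\int_\mR\frac{dx}{\kappa x^2+\Theta+\epsilon}=\frac{\pi}{\sqrt{\kappa(\Theta+\epsilon)}},
\]
and the part $|x|>Z$ contributes at most $2/(\kappa Z)$. Let $n\to\infty$, then $Z\to\infty$ and $\epsilon\to0$, and use (\ref{eq:prob}).
\end{proof}

\section{An optimal algorithm}\label{sec:alg}

An algorithm that knew the $\gamma_j$ could approximately compute $\h_k$, query it, and make $\ell_k$ negligible. It will instead use estimates $\hat\gamma_j$. For a vector $\mu$ of trial coefficients, let $\tau_j(\mu)=\sum_{i\le j}\mu_i^2$ and
\[
\x_j(\mu)=\sum_{i\le j}\frac{\mu_i\bv_i}{\sqrt{(1+\tau_{i-1}(\mu))(1+\tau_i(\mu))}},\qquad
\Omega_j(\mu)=(1+\tau_j(\mu))A\x_j(\mu)-\sqrt n\sum_{i\le j}\mu_i\bu_i .
\]
Both can be computed without new products, and $\x_j(\gamma)=\x_j$. By (\ref{eq:rep}), $\bom_j=(1+\tau_j)A\x_j-P_j\s_j$. By (\ref{eq:chain}), $P_j\s_j=\sum_{i\le j}\gamma_i(R_i\bu_i-P_i\w_i)$. Hence
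\begin{equation}\label{eq:Omega}
\bom_j=\Omega_j(\gamma)+\sum_{i\le j}\gamma_i\e_i,\qquad \e_i=P_i\w_i-(R_i-\sqrt n)\bu_i,\qquad \|\e_i\|=\tO(\sqrt i).
\end{equation}

\subsection{The three stages}

Let $\nu,\rho,r_0$ be the constants of Lemma \ref{lem:local} below. Take $\tau^+>\max(\tau_c+2,r_0^{-2})$ and put $\delta=n^{-3/10}$. If an instruction is undefined, the algorithm makes an arbitrary admissible choice.

\vspace{.05in}\noindent\textbf{Stage 1 (start).} Run $\lceil\log^2n\rceil$ iterations of the randomly initialized AMP of \cite{CSX26} on the first $n$ measurements, in normal form. This takes $L=O(\log^2n)$ steps and leaves its output in $\mathcal V_L$. Let $\mathbf q_i\in\mR^L$ be row $i$ of $(A\bv_1,\dots,A\bv_L)$. Let $\hat\ba$ be a leading eigenvector of
\begin{equation}\label{eq:moment}
\frac1{2(m-n)}\sum_{i>n}(y_i^2-1)\mathbf q_i\mathbf q_i^T,
\end{equation}
scaled so that $\|\hat\ba\|^2$ is the leading eigenvalue. Define $\hat\gamma_1,\dots,\hat\gamma_L$ by $\x_L(\hat\gamma)=\sum_j\hat a_j\bv_j$.

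\vspace{.05in}\noindent\textbf{Stage 2 (bottleneck).} For $k=L,L+1,\dots$, compute
\[
\tilde\tau_k=(1+\tau_L(\hat\gamma))\prod_{L<j\le k}\frac{\langle\bu_j,A\bv_j\rangle^2}{n}-1 .
\]
If $\tilde\tau_k\ge\tau^+-1$, go to Stage 3. Otherwise set
\[
\hat\h_k=H\big(\tau_k(\hat\gamma),\Omega_k(\hat\gamma)\big),\qquad
\bu_{k+1}=\frac{P_k^\perp\hat\h_k}{\|P_k^\perp\hat\h_k\|},\qquad
\hat\gamma_{k+1}=\sqrt{\max\{\Delta(\tilde\tau_k)+\hat J_k,\,4\delta^2\}},
\]
and take a left step along $\bu_{k+1}$.

The number $\hat J_k$ estimates $J_k/\sqrt n$. Let $k_1$ and $k_2$ be the first indices at which $\tilde\tau_k$ reaches $\tau_c-2n^{-1/6}$ and $\tau_c-n^{-1/6}$, respectively. Set $\hat J_k=0$ for $k<k_2$, and
\[
\hat J_k=\frac1{k_2-k_1}\Big(\tilde\tau_{k_2}-\tilde\tau_{k_1}-\sum_{k_1\le i<k_2}\Delta(\tilde\tau_i)\Big)\qquad\text{for }k\ge k_2 .
\]

\vspace{.05in}\noindent\textbf{Stage 3 (local descent).} Starting from $\x_k(\hat\gamma)$, take $\lceil\log^3n\rceil$ steps of truncated amplitude flow \cite{WGE18}:
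\begin{equation}\label{eq:taf}
\x\leftarrow\x-\frac\rho nA^T\br,\qquad r_i=\big((A\x)_i-y_i\sign(A\x)_i\big)\,\mathbf 1\{|(A\x)_i|\ge(1-\nu)y_i\}.
\end{equation}

\subsection{The first and last stages}

\begin{lemma}\label{lem:local}
There are constants $\nu,\rho,r_0,c>0$ such that w.h.p.\ the map (\ref{eq:taf}) multiplies $\|\x-\bar\x\|$ by at most $1-c$, for every $\x$ with $\|\x-\bar\x\|\le r_0$. The same holds at $-\bar\x$.
\end{lemma}
\begin{proof}
Since $\alpha_*>1$, the Gaussian bound on the least singular value and a union bound give $\iota,c_1>0$ with the following property w.h.p. After any $\iota n$ or fewer rows are deleted, the least singular value of $A$ is still at least $\sqrt{c_1n}$.

Let $\bd=A(\x-\bar\x)$. We always have $|r_i|\le|d_i|$, and $r_i=d_i$ if $|d_i|\le\nu y_i$. We also always have $r_id_i\ge-\nu d_i^2$. To see this, suppose $g_i>0$. The only case with $r_i\notin\{0,d_i\}$ is $d_i\le-(2-\nu)y_i$, and then $r_i=d_i+2y_i\le\nu|d_i|$. The case $g_i<0$ is symmetric.

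An index with $|d_i|>\nu y_i$ has $y_i\le\sqrt{r_0}$ or $d_i^2\ge\nu^2r_0$. W.h.p.\ there are at most $C(\sqrt{r_0}+r_0/\nu^2)n$ such indices. Choose $\nu$ small, and then $r_0$ so small that this is below $\iota n$. Then
\[
\langle\x-\bar\x,A^T\br\rangle\ge(c_1-C\nu)n\|\x-\bar\x\|^2\ge\tfrac12c_1n\|\x-\bar\x\|^2,\qquad
\|A^T\br\|\le Cn\|\x-\bar\x\|.
\]
A small constant $\rho$ gives the contraction.
\end{proof}

\begin{lemma}\label{lem:start}
W.h.p.\ $c\le\tau_L\le\tau_c-c/\log^2n$ and $\min_\pm\|\hat\gamma\pm\gamma\|=\tO(n^{-1/2})$, where both vectors are restricted to the first $L$ coordinates.
\end{lemma}
\begin{proof}
We use \cite[Corollary 2.2]{CSX26} at sampling ratio $1$. It says that w.h.p., at all iterations between $C\log n$ and $n^{1/3}/(C\log^{20}n)$, the absolute correlation of the AMP iterate with the signal is within $o(1)$ of a positive constant. Hence $\tau_L\ge c$. Iterating (\ref{eq:crude}) $L$ times gives the upper bound on $\tau_L$.

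The vectors $\bv_1,\dots,\bv_L$ depend only on $\bar\x$, the algorithm's own randomness and the first $n$ rows of $A$. Given these, the terms of (\ref{eq:moment}) are iid, and $\mE(y_i^2-1)\mathbf q_i\mathbf q_i^T=2\ba\ba^T$ with $\ba=(a_j)_{j\le L}$. By Chebyshev's inequality, (\ref{eq:moment}) is w.h.p.\ within $\tO(n^{-1/2})$ of $\ba\ba^T$ in Frobenius norm. Since $\|\ba\|$ is bounded below, $\hat\ba=\pm\ba+\tO(n^{-1/2})$. Finally, $\gamma_j=a_j\big((1-\sum_{i<j}a_i^2)(1-\sum_{i\le j}a_i^2)\big)^{-1/2}$. This map is Lipschitz while $\|\ba\|$ stays away from $1$.
\end{proof}

Negating $\bar\x,\g,\gamma_j,\s_j,\bom_j,\h_j$ preserves the identities above, with the same $\w_j,R_j,\bu_j,\bv_j$ and $\tau_j$. The sign in Lemma \ref{lem:start} is determined at step $L$. We may therefore assume that $\hat\gamma$ is close to $+\gamma$.

\subsection{Why the estimation errors do not accumulate}

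Write $\nn{\cdot}=\|\cdot\|/\sqrt n$. If each $\hat\gamma_j$ has error $\delta$, the direct bound on $\nn{\h_k-\hat\h_k}^2$ has order $k\delta^2$. In the bottleneck this exceeds the available progress $n^{-1/2}$. The next lemma shows that a suitable combination of \emph{all} earlier queries is much closer to $\h_k$. The algorithm does not need to know this combination, because $\ell_k$ depends only on the span of the queries.

\begin{lemma}\label{lem:absorb}
W.h.p.\ the following holds for every $k\in[L,n^{1/4}\log n]$. Suppose that Stage 2 has not stopped at index $k$, that $\tau_k\le\tau^+$, that $|\gamma_j-\hat\gamma_j|\le\delta$ for $j\le k$, and put $\beta_k^2=1+\sum_{L<j\le k}j\hat\gamma_j^2$. Then
\begin{equation}\label{eq:absorb}
\nn{\h_k-\hat\h_L-\sum_{L<j\le k}\frac{\gamma_j}{\hat\gamma_j}\big(\hat\h_j-\hat\h_{j-1}\big)}=\tO(\delta\beta_k).
\end{equation}
In particular $\ell_k=\tO(\delta^2\beta_k^2)$.
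\end{lemma}
\begin{proof}
Sums without limits are over $L<j\le k$. For these $j$ we have $\hat\gamma_j\ge2\delta$, so $\gamma_j/\hat\gamma_j\in[\frac12,\frac32]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum\hat\gamma_j+\sum\hat\gamma_j^2\sqrt j=\tO(\beta_k).
\end{equation}
On (\ref{eq:good}), each fixed derivative of $H$ of order at least one is $\tO(1)$ for bounded $\tau$. We compare both sides of (\ref{eq:absorb}) with the intermediate process
\[
\hat\tau_j=\tau_j(\hat\gamma),\qquad \check\bom_j=\hat\tau_j\g+\sum_{i\le j}\hat\gamma_i\w_i,\qquad \check\h_j=H(\hat\tau_j,\check\bom_j).
\]

We use one martingale estimate twice. If $\mu_j$ is determined before $\w_j$, then $\sum\mu_jw_{j,i}$ is a Brownian motion evaluated at $\sum\mu_j^2$. With probability $1-n^{-5}$ it is therefore $\tO\big((n^{-10}+\sum\mu_j^2)^{1/2}\big)$, simultaneously for all $k$ with $\sum\mu_j^2\le n^{10}$. A union bound covers all coordinates $i$. Apply this to $\mu_j=\gamma_j-\hat\gamma_j$, and bound the first $L$ terms directly. This gives
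\begin{equation}\label{eq:sup}
|\tau_j-\hat\tau_j|+\|\bom_j-\check\bom_j\|_\infty=\tO(\delta\sqrt j),\qquad L\le j\le k.
\end{equation}

\emph{Comparing $\h$ with $\check\h$.} In one coordinate, Taylor's formula gives
\[
\frac{H(\tau+\mu^2,\omega+\mu w+\mu^2g)-H(\tau,\omega)}{\mu}=\partial_\omega H(\tau,\omega)\,w+\mu\,\mathcal R(\mu,\tau,\omega).
\]
For $|g|,|w|\le C\sqrt{\log n}$ and bounded $\mu,\tau$, the remainder $\mathcal R$ and its first derivatives are $\tO(1)$. Use this at $(\gamma_j,\tau_{j-1},\bom_{j-1})$ and at $(\hat\gamma_j,\hat\tau_{j-1},\check\bom_{j-1})$. With (\ref{eq:sup}), coordinatewise,
\[
(\h_j-\h_{j-1})-\frac{\gamma_j}{\hat\gamma_j}(\check\h_j-\check\h_{j-1})
=\gamma_j\big[\partial_\omega H(\tau_{j-1},\bom_{j-1})-\partial_\omega H(\hat\tau_{j-1},\check\bom_{j-1})\big]\w_j
+\tO\big(\delta\hat\gamma_j+\delta\hat\gamma_j^2\sqrt j\big).
\]
The coefficient of $\w_j$ is determined before $\w_j$ and is $\tO(\delta\hat\gamma_j\sqrt j)$. Sum over $j$, using the martingale estimate, (\ref{eq:cs}) and $\|\h_L-\check\h_L\|_\infty=\tO(\delta)$. This proves (\ref{eq:absorb}) with $\check\h$ in place of $\hat\h$.

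\emph{Comparing $\check\h$ with $\hat\h$.} Put $\bd_j=\Omega_j(\hat\gamma)-\check\bom_j$. The definition of $\Omega_j$ gives
\[
\Omega_j(\mu)-\Omega_{j-1}(\mu)=\mu_j(A\bv_j-\sqrt n\bu_j)+\mu_j^2\br_j(\mu),
\]
where
\[
\br_j(\mu)=A\x_{j-1}(\mu)+\frac{A\bv_j}{1+\tau_{j-1}(\mu)+\sqrt{(1+\tau_{j-1}(\mu))(1+\tau_j(\mu))}}.
\]
On bounded sets of $\mu$, the maps $\br_j$ and $\Omega_j$ are bounded and Lipschitz in the norm $\nn\cdot$, uniformly in $j$. Taking increments in (\ref{eq:Omega}) and dividing by $\gamma_j$ gives
\[
A\bv_j-\sqrt n\bu_j=\w_j-\e_j+\gamma_j(\g-\br_j(\gamma)).
\]
Therefore
\[
\bd_j-\bd_{j-1}=\hat\gamma_j\big[-\e_j+\gamma_j(\g-\br_j(\gamma))-\hat\gamma_j(\g-\br_j(\hat\gamma))\big].
\]
Since $\nn{\e_j}=\tO(n^{-3/8})$ is below $\delta$, this increment has norm $O(\delta\hat\gamma_j+\delta\hat\gamma_j^2\sqrt j)$. Also $\nn{\bd_L}=\tO(\delta)$ by (\ref{eq:Omega}) and (\ref{eq:sup}). So by (\ref{eq:cs}),
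\begin{equation}\label{eq:tv}
\max_{L\le j\le k}\nn{\bd_j}+\sum\nn{\bd_j-\bd_{j-1}}=\tO(\delta\beta_k).
\end{equation}

Let $\bm\phi_j=\hat\h_j-\check\h_j=H(\hat\tau_j,\check\bom_j+\bd_j)-H(\hat\tau_j,\check\bom_j)$. From $j-1$ to $j$, the pair $(\hat\tau,\check\bom)$ changes by $\tO(\hat\gamma_j)$ in every coordinate. Hence
\[
\nn{\bm\phi_j}=\tO\big(\nn{\bd_j}\big),\qquad
\nn{\bm\phi_j-\bm\phi_{j-1}}=\tO\big(\nn{\bd_j-\bd_{j-1}}+\hat\gamma_j\nn{\bd_{j-1}}\big).
\]
Replacing $\check\h$ by $\hat\h$ in (\ref{eq:absorb}) changes the combination by
\[
\bm\phi_k+\sum\frac{\gamma_j-\hat\gamma_j}{\hat\gamma_j}(\bm\phi_j-\bm\phi_{j-1}).
\]
By (\ref{eq:tv}) this has norm $\tO((1+k\delta)\delta\beta_k)$, and $k\delta=o(1)$. This proves (\ref{eq:absorb}). The bound on $\ell_k$ follows because $\hat\h_L,\dots,\hat\h_k$ lie in $\spn(\bu_1,\dots,\bu_{k+1})$.
\end{proof}

\subsection{Crossing the bottleneck}

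\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Apply Section \ref{sec:any} to Stages 1 and 2, cut off or padded to $K$ steps. Fix $\theta\in(0,1)$. We work on the intersection of $\{\theta\le\Theta\le1/\theta\}$ with the high probability events of the preceding lemmas. Constants may now depend on $\theta$.

Put $\epsilon_k=|\tau_k-\tau_c|+n^{-1/4}$. Lemmas \ref{lem:scalar} and \ref{lem:start}, together with (\ref{eq:mod}) and (\ref{eq:normal}), give
\begin{equation}\label{eq:gap}
c\epsilon_k^2\le\Gamma_k\le C\epsilon_k^2\qquad\text{for }k\ge L\text{ with }\tau_k\le\tau^+.
\end{equation}
In a left step $\langle\bu_j,A\bv_j\rangle^2=R_j^2(1+\tau_j)/(1+\tau_{j-1})$, so the product defining $\tilde\tau_k$ telescopes. The $R_j$ are independent, and w.h.p.\ $\sum_{L<j\le k}\log(R_j^2/n)=\tO(\sqrt{k/n})+O(k^2/n)$. Thus during Stage 2,
\begin{equation}\label{eq:clock}
|\tilde\tau_k-\tau_k|=\tO(\sqrt{k/n})\qquad\text{for }k\le n^{1/4}\log n .
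\end{equation}
In particular $\tau_k\le\tau^+$ as long as Stage 2 has not stopped.

We claim that at every such index $k\in[L,n^{1/4}\log n]$,
\begin{equation}\label{eq:ind}
\big|\gamma_{k+1}-\sqrt{\Gamma_k}\big|\le\delta/2,\qquad \big|\hat\gamma_{k+1}-\sqrt{\Gamma_k}\big|\le\delta/2 .
\end{equation}
Assume (\ref{eq:ind}) for all earlier indices from $L$ on. With Lemma \ref{lem:start}, this gives the hypotheses of Lemma \ref{lem:absorb}.

\emph{The size of $\beta_k$.} Since $\delta=o(n^{-1/4})$, the earlier steps satisfy $\tau_j-\tau_{j-1}\asymp\epsilon_{j-1}^2$. Consequently $\epsilon_{j-1}\le C/(j-L)+n^{-1/4}$ while $\tau_{j-1}\le\tau_c$. These steps contribute $O(L+\log n+k^2n^{-1/2})=\tO(1)$ to $\beta_k^2$. The later ones contribute at most $Ck(\tau_k-\tau_c)_+$. Hence
\begin{equation}\label{eq:beta}
\beta_k^2=\tO\big(1+n^{1/4}(\tau_k-\tau_c)_+\big)=\tO(n^{1/4}\epsilon_k).
\end{equation}

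\emph{The true coefficient.} Lemma \ref{lem:absorb} gives $\ell_k=\tO(n^{-7/20}\epsilon_k)$. By (\ref{eq:se}), $\gamma_{k+1}^2=\Gamma_k+\tO(n^{-7/20}\epsilon_k)$. By (\ref{eq:gap}), $|\gamma_{k+1}|=\sqrt{\Gamma_k}+\tO(n^{-7/20})$.

To find the sign, take the inner product of the vector in (\ref{eq:absorb}) with $\bu_{k+1}$. This direction is orthogonal to $\hat\h_j$ for $j<k$. Its inner product with $\hat\h_k$ is nonnegative, and $\hat\h_k$ has a positive coefficient in the combination. With (\ref{eq:blind1}) and (\ref{eq:beta}), we get
\[
\gamma_{k+1}\ge-\tO(\delta\beta_k)\ge-\tO(n^{-1/20}\epsilon_k).
\]
Since $|\gamma_{k+1}|\ge c\epsilon_k$, the sign is positive. This proves the first half of (\ref{eq:ind}).

\emph{The estimated coefficient.} Between $\tau_k$ and $\tilde\tau_k$ we have $|\Delta'|\le C\epsilon_k$. So $\Delta(\tilde\tau_k)-\Delta(\tau_k)=\tO(n^{-3/8}\epsilon_k)$ by (\ref{eq:clock}).

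If $k<k_2$, then $\epsilon_k\ge\frac12n^{-1/6}$, and $\hat J_k-J_k/\sqrt n=\tO(n^{-1/2})=\tO(n^{-1/3}\epsilon_k)$.

If $k\ge k_2$, the earlier steps and Lemma \ref{lem:start} show that $L<k_1$, $k_2=O(n^{1/6})$ and $k_2-k_1\asymp n^{1/6}$. For $k_1\le i\le k_2$ we have $\epsilon_i\asymp n^{-1/6}$, $|\tilde\tau_i-\tau_i|=\tO(n^{-5/12})$ and $\ell_i=\tO(n^{-3/5})$. Averaging (\ref{eq:se}) over $k_1\le i<k_2$ gives
\[
\hat J_k=\frac1{k_2-k_1}\sum_{k_1\le i<k_2}\frac{J_i}{\sqrt n}+\tO(n^{-7/12}).
\]
By (\ref{eq:mod}) and $\epsilon_k\ge n^{-1/4}$,
\[
\hat J_k-\frac{J_k}{\sqrt n}=\tO\big(n^{-1/2}(n^{-1/6}+\epsilon_k)^{2/5}\big)=\tO(n^{-19/60}\epsilon_k).
\]
In both cases $\Delta(\tilde\tau_k)+\hat J_k=\Gamma_k+\tO(n^{-19/60}\epsilon_k)$, which exceeds $4\delta^2$. Hence $\hat\gamma_{k+1}=\sqrt{\Gamma_k}+\tO(n^{-19/60})$. Since $19/60>3/10$, the induction is complete.

\emph{The number of rounds.} By (\ref{eq:ind}), $\tau_{k+1}-\tau_k=(1+o(1))\Gamma_k$. By (\ref{eq:gap}), Stage 2 takes $O(n^{1/10})$ steps outside the bottleneck. Inside it, the right side of (\ref{eq:normal}) changes by a factor $1+o(1)$ over each step. The number of steps there is
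\[
(1+o(1))\,n^{1/4}\int_\mR\frac{dz}{\kappa z^2+\Theta}=(1+o(1))\frac{\pi n^{1/4}}{\sqrt{\kappa\Theta}} .
\]
So Stage 2 stops before index $n^{1/4}\log n$, and it uses one round per step. When it stops,
\[
\|\x_k(\hat\gamma)-\bar\x\|\le(1+\tau_k)^{-1/2}+C\delta\sqrt k\le(\tau^+)^{-1/2}+o(1)<r_0 .
\]
By Lemma \ref{lem:local}, Stage 3 reduces the error below $e^{-\log^2n}$. Stages 1 and 3 use $O(\log^3n)$ rounds.

For each fixed $\theta$, the algorithm thus succeeds within $T$ rounds on the event $\pi^2/(\kappa s^2)+\theta\le\Theta\le1/\theta$, up to a set of probability $o(1)$. Letting $\theta\to0$ and using (\ref{eq:prob}), the lower limit of its success probability is at least $p(t,s)$. Part (i) gives the matching upper limit.
\end{proof}

\section{Conclusion}

We determined the critical window of noiseless real Gaussian phase retrieval for algorithms limited to $\sqrt n/\log^3n$ pairs of matrix-vector products. The window has a width of order $\sqrt n$ measurements, and the relevant number of iterations has order $n^{1/4}$. For an optimal algorithm, the finite-dimensional effects raised in \cite{Sto25} reduce to one standard Gaussian variable $N$. With $m=\alpha_*n+t\sqrt n$, the bottleneck is asymptotically open exactly when $t+\sigma N>0$, and crossing it takes $(1+o(1))n^{1/4}\sqrt{\lambda/(t+\sigma N)}$ rounds.

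Three questions remain open. We give no rate of convergence, so the accuracy of the formula at dimensions of a few hundred is not established. The converse says nothing about algorithms that use more than $\sqrt n/\log^3n$ products. Finally, we expect the same form of law for noisy and complex measurements whenever state evolution has a single quadratic bottleneck, but we have not proved it.

\end{document}
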